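# Universal Compression of Noisy Markov Data: Noise Acts as an Entropy Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*— A Markov source with unknown transition probabilities is passed through a known memoryless channel, and the output is compressed without loss. We determine how much the noise reduces the minimax redundancy when the order grows with the length $n$, for example when the number $d$ of parameters is $n^\gamma$ with $0<\gamma<1$. Suppose that distinct inputs have distinct output distributions and that the uniform input achieves the capacity $C$. Then the redundancy of the noisy data equals, within $o(d)$, that of *clean* sources of the same order whose entropy rate is at most $C$. Above a critical capacity, noise saves a vanishing number of nats per parameter. Below it, the saving is positive, and equals $\frac12\log(1/C)+O(1)$. For every channel of positive capacity, whatever its rank, the first order redundancy is that of the clean data. No mixing condition is imposed on the sources.**

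## I. Introduction

A universal code pays about $\frac12\log n$ for each unknown parameter of the source [12], [14]. Shamir, Tjalkens, and Willems [15] asked what it pays when the data first pass through a known noisy channel. They showed that the redundancy cannot increase, and identified two ways in which it can decrease. The channel can remove parameters, or it can shrink their ranges. For memoryless sources these effects are governed by the rank and the singular values of the channel matrix. They noted that monotonicity also holds for Markov sources, but did not determine the decrease there.

Data such as typed text have memory, and the cost of universality matters most when the model is large. We therefore let the order $\ell$ grow with $n$. The memoryless theory suggests a large saving, since the channel acting on $\ell$-letter contexts typically has exponentially small singular values, or zero ones. We show that there is no first order saving at all. The saving appears in the next term, and for symmetric channels with distinct columns it depends on the channel only through its capacity.

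Two facts explain this. A suitably random source of high order is itself a good channel code, so its output can be decoded if its entropy rate is below capacity. Conversely, for any source, the Fisher information in the noisy data comes from stretches of the clean sequence that can be decoded. Those stretches carry at most $C$ nats per channel use.

For clean sources of fixed dimension, the term following the logarithm is the Jeffreys volume [4]. Markov sources are treated in [2], [5], [10]. For large state spaces, bounds within constant factors are known for clean first order chains [17], and in part of the parameter range for hidden Markov models with unknown emissions [8]. Learning a source with memory through known noise was studied in [1]. Barnes and Özgür [3] bounded the trace of the Fisher information after a channel by a multiple of the mutual information. None of these results determines the redundancy for a prescribed channel and growing order.

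Our proofs borrow several ideas: Markov types as integer flows [10], Rokhlin towers [16], Lindeberg's replacement method [11], random tree codes [6], and the blowing-up lemma [13].

Section II sets the notation. Section III states the results and gives examples. Section IV constructs the function that describes the second order term. Sections V and VI prove the upper and lower bounds.

## II. Notation and System Description

Logarithms are natural. The input alphabet is $\mathcal X=\mathbb Z_k$, with $k\ge2$ fixed. A source of order $\ell$ has *states* $s\in\mathcal X^\ell$ and positive transition probabilities $\theta_s=\theta(\cdot|s)$. It is stationary, with state distribution $\pi$.

A source sequence is a walk on the de Bruijn graph. The edge $e=(s,a)$ drops the first letter of $s$ and appends $a$, and we write $\theta(e)=\theta(a|s)$. The state and edge at time $t$ are $s_t$ and $e_t=(s_t,X_{t+1})$. Let
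$$S=k^\ell,\qquad d=(k-1)S,\qquad N=n/S .$$

The known memoryless channel $W(y|x)$ has a finite output alphabet and capacity $C>0$. Its mutual information under the uniform input is $C_u$. By concavity, $C/k\le C_u\le C$. We call $W$ *separating* if the $k$ distributions $W(\cdot|x)$ are distinct. A separating channel may have rank two.

Let $\Lambda(h)$ be the class of sources of order $\ell$ with entropy rate at most $h$, so that $\Lambda(\log k)$ is the whole class. The unnormalized minimax redundancy of the output $Y^n$ is
$$R(h,W)=\min_{P}\sup_{\theta\in\Lambda(h)}D(P_\theta^{Y^n}\|P)=\sup I(\theta;Y^n).\tag{1}$$
The last supremum is over finitely supported priors on $\Lambda(h)$, by the redundancy-capacity theorem [9]. The noiseless channel is denoted by $\mathrm{id}$.

Throughout, $W$ is fixed and
$$\ell\to\infty,\qquad \frac{\log N}{\log\ell}\to\infty,\qquad \log n\le\ell^{O(1)}.\tag{2}$$
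This includes $d\asymp n^\gamma$ for every $0<\gamma<1$. A quantity is *negligible* if it is $\ell^{-\omega(1)}$. The proofs use a large constant $r$. The symbol $o(1)$ refers to (2) with $r$ fixed, while $o_r(1)$ tends to zero as $r\to\infty$.

A word is *simple* if no subword of length $\lfloor\ell/2\rfloor$ occurs in it twice. Only $O(\ell^2\sqrt S)$ states are not simple.

A *circulation* is a signed function on edges that is conserved at every vertex. A connected graph with $E$ edges and $V$ vertices has $Q^{E-V+1}$ circulations modulo $Q$. Each is the reduction of an integer circulation with all absolute values below $Q$ [18]. We fix one such *lift* for each.

## III. Asymptotic Redundancy

### A. Redundancy Bounds

*Theorem 1:* There is a concave nondecreasing function $\Psi:(0,\infty)\to\mathbb R$, depending only on $k$, such that the following hold under (2) for every $h>0$.

a) For every channel,
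$$R(h,W)\le\frac d2\log\frac N{2\pi e}+S\,\Psi(\min\{h,C\})+o(S).\tag{3}$$

b) For every separating channel,
$$R(h,W)\ge\frac d2\log\frac N{2\pi e}+S\,\Psi(\min\{h,C_u\})-o(S).\tag{4}$$

c) For every channel, $R(h,W)\ge\frac d2\log N-O(d\log\ell)$.

d) For $0<h\le\log k$, the difference $\Psi(h)-\frac{k-1}2\log h$ is bounded in absolute value by a constant depending only on $k$. The least $h^*$ with $\Psi(h^*)=\Psi(\log k)$ satisfies $0<h^*<\log k$.

Applying the theorem to $W$ and to the noiseless channel gives the following.

*Corollary 1:* If $W$ is separating and $C_u=C$, then
$$R(\log k,W)=R(C,\mathrm{id})+o(d).$$

*Corollary 2:* For every channel of positive capacity, $R(\log k,W)/R(\log k,\mathrm{id})\to1$.

*Corollary 3:* For every separating channel and all sufficiently large $\ell$,
$$\Big|R(\log k,W)-\frac d2\log\frac{nC}d\Big|\le c_k d,$$
where $c_k$ does not depend on the channel. The saving $R(\log k,\mathrm{id})-R(\log k,W)$ is $o(d)$ if $C_u\ge h^*$, and is of order $d$ if $C<h^*$.

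### B. Examples

*1) The Binary Symmetric and Erasure Channels:* If these two channels have equal capacity, their redundancies agree within $o(d)$. Each has a positive critical noise level, below which noise saves $o(1)$ per parameter. As the crossover probability $\alpha$ approaches $1/2$, the saving per parameter is $-\log(1-2\alpha)+O(1)$, as in the memoryless case [15].

*2) The Noisy Typewriter:* Let $k=4$, and send $x$ to $x$ or $x+1$ with equal probabilities. This channel has rank three and capacity $\log2$. The quaternary erasure channel with erasure probability $1/2$ has rank four and the same capacity. For memoryless sources their redundancies are asymptotic to $\log n$ and $\frac32\log n$. Under (2) they agree within $o(d)$.

*3) The Poor Speller:* This channel from [15] confuses two letters completely, and removes one parameter of a memoryless source. It affects almost every long context. Nevertheless, for $k\ge3$, Corollary 2 shows that it does not change the first order redundancy.

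## IV. Flows and the Function $\Psi$

The *butterfly* of depth $r$ has vertices $(i,z)$, where $0\le i\le r$ is the *layer* and $z\in\mathcal X^r$. An edge leads from $(i-1,z)$ to $(i,z')$ whenever $z$ and $z'$ agree outside coordinate $i$. Vertices in layers below $r$ are *sites*. A *flow* is a nonnegative function on edges that is conserved in layers $1,\dots,r-1$.

For a flow $c$, let $c_v$ be the vector of the $k$ values leaving site $v$, and let $|c_v|$ be its sum. Put
$$\Phi(c_v)=|c_v|\,H(c_v/|c_v|),\qquad w(c_v)=(|c_v|+1)^{1/2}\prod_a(c_{v,a}+1)^{-1/2}.$$
The *mass* of $c$ is $\sum_v|c_v|$, its *weight* is $\prod_v w(c_v)$, and its *forward entropy* is $\sum_v\Phi(c_v)$. Its *backward entropy* is the forward entropy after all edges are reversed.

Take $j$ disjoint butterflies, with $V=jrk^r$ sites in all, and let $A=4^{\lceil\sqrt r\rceil}$. Let $\mathcal F_{r,j}(h)$ be the set of integer flows with mass at most $AV$ and both entropies at most $hAV$. Let $Z_{r,j}(h)$ be their total weight. Define
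$$\psi_r(h)=\sup_j\frac{\log Z_{r,j}(h)}V-\frac{k-1}2\log A,\qquad \Psi(h)=\liminf_{r\to\infty}\psi_r(h).\tag{5}$$
Taking disjoint unions shows that the supremum is a limit as $j\to\infty$, and that $\psi_r$ is midpoint concave. It is also nondecreasing, hence concave. The function $\Psi$ inherits both properties.

Call a site *thin* if one of its values is below $\sqrt A$. Call a flow *degenerate* if it has more than $r^{-1/4}V$ thin sites.

*Lemma 1:* For each $h>0$ and all large $r$, the following hold, with constants depending only on $k$.

a) $\psi_r(h)=\frac{k-1}2\log\min\{h,\log k\}+O(1)$.

b) The degenerate flows of mass at most $AV$ have total weight at most $A^{(k-1)V/2}\exp(-r^{1/4}V/4)$.

c) $\psi_r(\log k-\epsilon)=\psi_r(\log k)$ for some $\epsilon=\epsilon(k)>0$.

Lemma 1 implies that $\Psi$ is finite and continuous, and proves Theorem 1d.

*Proof:* Among integer flows of mass at most $AV$, the vector of totals at layer $0$, or at layer $r$, takes at most
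$$(e(A+1))^{V/r}=e^{O(V/\sqrt r)}\tag{6}$$
values. Reversal changes only the boundary factors of the weight, so it changes the weight by at most the factor (6).

At each site designate a largest value, and call the other $k-1$ values *minor*. Then $w(c_v)$ lies between $1$ and $\sqrt k$ times $\prod_{\rm minor}(c_e+1)^{-1/2}$. The totals at layer $0$, the designations, and the minor values determine the flow. Hence, for any function $\phi\ge0$,
$$\sum_c\prod_vw(c_v)\prod_{\rm minor}\phi(c_e)\le e^{O(V)}\Big(\sum_{m\ge0}\frac{\phi(m)}{\sqrt{m+1}}\Big)^{(k-1)V}.\tag{7}$$

The forward entropy is at least $\log2$ times the sum of the minor values. Thus $\phi(m)=e^{-m/(hA)}$ gives the upper bound in a) for $h\le\log k$. For larger $h$ the entropy constraints are vacuous.

For b), take $\phi(m)=e^{-m/A}$, multiplied by $A^{1/4}$ when $m<\sqrt A$. The inner sum in (7) is still $O(\sqrt A)$, and each thin site gains a factor of at least $A^{1/4}$.

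For the lower bound in a), let $m=\lfloor\min\{1,h/\log k\}A/(2k)\rfloor$. Add the lifts of all circulations modulo $m$ to the constant flow $m$. This gives at least $m^{(k-1)V-V/r}$ members of $\mathcal F_{r,j}(h)$, each of weight at least $(2m)^{-(k-1)V/2}$.

For c), when $\epsilon A\ge1$ we have, uniformly in $x$,
$$\sum_{|c_v|=x}w(c_v)\exp\Big(-\frac{x\log k-\Phi(c_v)}{\epsilon A}\Big)=O\big((\epsilon A)^{(k-1)/2}\big).$$
Indeed, vectors with all entries at least $x/(2k)$ have weight $O((x+1)^{-(k-1)/2})$, and Pinsker's inequality bounds their contribution by a Gaussian sum. The other vectors have total weight $O((x+1)^{(k-1)/2})$ and satisfy $x\log k-\Phi\ge x/(8k^2)$.

Summing layer by layer, the flows with forward entropy above $(\log k-\epsilon)AV$ have total weight at most $e^{O(V)}(\epsilon A)^{(k-1)V/2}$. By reversal the same holds for backward entropy. For small $\epsilon$ this has a smaller exponent than the lower bound in a). ∎

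Butterflies occur inside the de Bruijn graph. Given a word $m$ of length $\ell-L$, the states
$$(u_{i+1},\dots,u_L,\;m,\;v_1,\dots,v_i),\qquad 0\le i\le L,$$
form the layers of a butterfly of depth $L$. We call it the *tile* of $m$. It contains all edges leaving its sites and all edges entering its layers $1,\dots,L$.

*Lemma 2:* If $L\ge2$ and $L^3=o(\ell)$, there is a family of tiles of depth $L$ whose sites are all distinct and cover a fraction $1-O(1/L)$ of the states. Whether a state is covered depends on a fixed interval of $O(L^3)$ of its letters.

*Proof:* Fix a marker word of length $\lceil2\log_kL\rceil$. Call position $t$ an anchor if no marker ends in $(t,t+L)$, and the last marker ending at or before $t$ ends at $t-iL$ for some $0\le i\le L^2$. Distinct anchors are at least $L$ apart.

Use the words $m$ with an anchor at $\lfloor\ell/2\rfloor$, and put $t=\lfloor\ell/2\rfloor+L$. A state is a site exactly when it has an anchor in $(t-L,t]$, and that anchor determines its tile and layer. Such an anchor exists if a marker ends in $(t-L^3,t]$ and none ends in $(t,t+L)$. For a uniform state this fails with probability $O(1/L)$. ∎

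## V. The Upper Bound

Fix $\epsilon>0$, a large $r$, and an arbitrary finite prior on $\Lambda(h)$. Put
$$\alpha=r^{-1/2},\qquad T=\ell\lceil\log\ell\rceil,\qquad \tau=1/\log\ell,\qquad \eta=N^{-2/5}.$$
Apply Lemma 2 with depth $r$. Let $\mathcal A$ consist of the uncovered states and the sites in layer $0$. Then $|\mathcal A|=O(S/r)$, and every walk reaches $\mathcal A$ within $r$ steps.

Let $Z_0$ reveal the initial state and the walk up to its first visit to $\mathcal A$. From there, cut the walk into $m=\lceil n/T\rceil$ *blocks*. A block runs for $T$ steps and then continues until it is in $\mathcal A$. Its observation consists of the first $T$ channel outputs, the state after $T$ steps, and all later clean letters of the block. The observations $Z_0,\dots,Z_m$ determine all starting states, and $Y^n$ can be simulated from them.

We also reveal a quantization $\vartheta$ of $\theta$. Call $s$ *inner* if it is simple and $\min_a\theta(a|s)\ge\tau$. The list of inner states is part of $\vartheta$.

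* At an inner state, $\vartheta_s$ is the center of the grid cube of side $\eta$, in $k-1$ coordinates, that contains $\theta_s$.
* At any other state, round up the square roots of the $k-1$ smallest entries to multiples of $\tau^{1/(4k)}N^{-1/2}$, and adjust the largest entry.

In the second case $\chi^2(\theta_s\|\vartheta_s)=o(1/N)$. At a simple state that is not inner, $\vartheta_s$ has only $O(\tau^{1/4}N^{(k-1)/2})$ possible values.

### A. The Fisher Information of a Block

Generate a block $X$ from $\vartheta$ and a fixed starting state. Let $F$ be the Fisher matrix of its observation $Z$ for the parameters of the inner states. Let $F_s$ be the diagonal block of $F$ at $s$. Let $\Sigma_s$ be the $(k-1)\times(k-1)$ multinomial covariance of $\vartheta_s$, and put $f_s=\operatorname{tr}(\Sigma_sF_s)/(k-1)$.

We need a reversed kernel that does not depend on the starting state. Let $P$ be the transition matrix of $\vartheta$, let $\beta=1-1/T$, and put $\rho=(1-\beta)\sum_{i\ge0}\beta^i\,\mathrm{unif}\,P^i$. For an edge $e$ from $s$ to $s'$, set
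$$\check\vartheta(e)=\beta\rho(s)\vartheta(e)/\rho(s').$$
These values sum to at most one over the edges entering each state. Since $\rho\ge1/(TS)$, along any block we have $\prod\check\vartheta(e_t)\ge e^{-O(\ell)}\prod\vartheta(e_t)$.

The next lemma says that the diagonal of $F$ is dominated by that of a clean observation of low entropy.

*Lemma 3:* There is a measure $\mu$ on edges, of total mass at most one, with the following properties. Writing $\mu(s)=\sum_a\mu(s,a)$,
$$\sum_{s,a}|\mu(s,a)-\mu(s)\vartheta(a|s)|+\sum_s\Big|\mu(s)-\sum_{e\text{ into }s}\mu(e)\Big|=o(1),\tag{8}$$
$$\sum_e\mu(e)\log\frac1{\vartheta(e)},\ \ \sum_e\mu(e)\log\frac1{\check\vartheta(e)}\ \le\ \min\Big\{C,\frac{H(X)}T\Big\}+o(1),\tag{9}$$
$$\sum_{s\text{ inner}}\big(f_s/T-\mu(s)\big)^+=o(1).\tag{10}$$
The errors are uniform in $\vartheta$ and in the starting state.

*Proof:* Let $X'$ be a conditionally independent copy of $X$ given $Z$. A *run* is a maximal diagonal segment $(t,t'),(t+1,t'+1),\dots$ of pairs with $s_t=s'_{t'}$ that contains a simple state.

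Cut the $(t,t')$ plane into squares of side $\ell/10$. Consider two matching pairs with simple states in one square. They lie on the same diagonal, since otherwise the central half of either state would occur in that state at a second position. They then lie in the same run, since the two overlapping states determine all states between them. Thus there are at most $J=O(\log^2\ell)$ runs.

Let $\mathcal U$ be the set of $t$ such that $(t,t')$ and $(t+1,t'+1)$ lie in a run for some $t'$. It is a union of at most $J$ intervals. Define
$$\mu(e)=\frac1{T+r}\,E\,\#\{t\in\mathcal U:e_t=e\}.$$

For $|\phi|\le1$, the partial sums of $\phi(e_t)-E[\phi(e_t)|s_t]$ form a martingale. By Doob's inequality its expected maximal absolute value is $O(\sqrt T)$. The sum over $\mathcal U$ is at most $2J$ times that maximum. Hence the first sum in (8) is $O(J/\sqrt T)$. The second is $O(J/T)$, since only ends of intervals contribute.

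To prove (9), describe $X$ to a decoder who knows $X'$. List the runs, using $O(J\log T)$ nats. Copy the steps in $\mathcal U$, and code the other steps with $\vartheta$. This shows that
$$H(X|X')\le O(\ell)+H(X)-E\sum_{t\in\mathcal U}\log\frac1{\vartheta(e_t)}.$$
Sending the length and the final state, and coding backward, gives the same inequality with $\check\vartheta$. Now (9) follows from
$$I(X;X')\le I(X;Z)\le\min\{H(X),\,TC+O(\ell)\}.$$

The score of $Z$ is the conditional mean of the score of $X$. Consequently
$$(k-1)f_s=E\sum_{t,t':\,s_t=s'_{t'}=s}\Big(\frac{\mathbf 1\{e_t=e'_{t'}\}}{\vartheta(e_t)}-1\Big).$$
Drop the negative terms. The pairs in which $t'$ is the first visit of $X'$ to $s$ contribute at most
$$(T+r)\sum_a\mu(s,a)\big(1/\vartheta(a|s)-1\big).$$
This equals $(T+r)(k-1)\mu(s)$, up to errors whose sum over $s$ is $O(J\sqrt T/\tau)$.

Each revisit of $X'$ to an inner state contributes at most $2J/\tau$. These revisits lie in at most $J$ runs of $X'$ against its own past. Every inner state ends such a run with conditional probability at least $\tau/2$. By a union bound, with probability $1-O(1/T)$ all these runs contain $O(\tau^{-1}\log T)$ inner states. The expected contribution of revisits is therefore $(\log\ell)^{O(1)}$. This proves (10). ∎

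### B. Comparison with a Gaussian Observation

The source may mix arbitrarily slowly, so the numbers of blocks starting from the different states need not concentrate. For $s\in\mathcal A$, round this number up to a multiple $M_s$ of $\alpha m/|\mathcal A|$. Then
$$m\le\sum_sM_s\le(1+\alpha)m,\qquad H(M)=O(Sr^{-1}\log r).$$

Let $F^{(s)}$ be the Fisher matrix for starting state $s$. A Gaussian observation of *precision* $B$ is $B^{1/2}\theta_{\rm in}$ plus independent standard Gaussian noise, where $\theta_{\rm in}$ lists the parameters of the inner states.

*Lemma 4:* For some $\kappa=1+O(\alpha)$, a Gaussian observation $G$ of precision $B=\kappa\sum_sM_sF^{(s)}$ satisfies
$$I(\theta;Y^n)\le H(\vartheta|M)+I(\theta;G|\vartheta,M,Z_0)+o_r(1)S+o(S).$$

*Proof:* Write $F_i$ for the Fisher matrix at the start of block $i$. Let $G_i$ have precision $B-\kappa(F_1+\dots+F_i)$, which is positive semidefinite. Put
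$$I_i=I(\theta;Z_1,\dots,Z_i,G_i|\vartheta,M,Z_0).$$
Then $I(\theta;Y^n)\le H(M)+H(Z_0)+H(\vartheta|M)+I_m$, and $H(Z_0)=O(\ell)$. It remains to compare $I_m$ with $I_0$.

Let $\mathcal D=(\vartheta,M,Z_0,\dots,Z_{i-1},G_i)$. Precisions of independent observations add, so
$$I_i-I_{i-1}=I(\theta;Z_i|\mathcal D)-I(\theta;G'|\mathcal D),\tag{11}$$
where $G'$ has precision $\kappa F_i$.

Let $\hat\theta$ equal $E[\theta|\mathcal D]$ at inner states and $\vartheta$ elsewhere. Put $\Delta=\theta_{\rm in}-\hat\theta_{\rm in}$ and $\zeta=T\eta/\tau$. By (2), $\zeta^3=o(T/N)$.

Let $P_\theta$ and $P_{\hat\theta}$ be the laws of a block observation from the current starting state. Let $P^*$ be the law of $Z_i$ given $(\theta,\mathcal D)$. The first term of (11) is at most $E\,D(P^*\|P_{\hat\theta})$. The variational formula for divergence gives
$$D(P^*\|P_{\hat\theta})\le(1+\alpha^{-1})D(P^*\|P_\theta)+\alpha^{-1}\log E_{\hat\theta}(1+u)^{1+\alpha},\tag{12}$$
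where $1+u=P_\theta/P_{\hat\theta}$. Here $E\,D(P^*\|P_\theta)=I(Z_i;M|\theta,Z_0,\dots,Z_{i-1})$, and these terms sum to at most $H(M)$.

The ratio $1+u$ is the conditional mean, given $Z_i$, of the likelihood ratio of the clean block. The factors at inner states multiply to their linear approximation plus $O(\zeta^2)$. The product of the other factors has mean one and variance $o(T/N)$, by the $\chi^2$ bound. Also, block probabilities under $\hat\theta$ and $\vartheta$ have ratio $1+O(\zeta)$. So $u=u_1+u_2$, where $u_1$ is the inner product of $\Delta$ with the score at $\vartheta$, and
$$|u_1|=O(\zeta),\qquad E_{\hat\theta}u_1^2=\Delta^{\mathsf T}F_i\Delta+O(\zeta^3),\qquad E_{\hat\theta}u_2^2=o(T/N).$$

The function $((1+u)^{1+\alpha}-1-(1+\alpha)u)/\alpha$ is at most $(\frac12+O(\alpha))u^2$ for $u\ge-\alpha$, and is always at most $2u^2$. If $u<-\alpha$, then $|u|\le2|u_2|$. Thus, for a suitable $\kappa=1+O(\alpha)$, the last term of (12) is at most
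$$\tfrac\kappa2\Delta^{\mathsf T}F_i\Delta+o(T/N).$$

For the second term of (11), the centered signal $(\kappa F_i)^{1/2}\Delta$ has norm $O(\zeta)$. At signal-to-noise ratios up to one its mutual information is $O(\zeta^2)$. By Pinsker's inequality its posterior mean then has second moment $O(\zeta^4)$. The identity $I=\frac12\int_0^1\mathrm{mmse}$ of [7] yields
$$I(\theta;G'|\mathcal D)\ge\tfrac\kappa2E\,\Delta^{\mathsf T}F_i\Delta-O(\zeta^4).$$
Summing (11) gives $I_m\le I_0+(1+\alpha^{-1})H(M)+o(S)$. Finally, $\alpha^{-1}H(M)=o_r(1)S$. ∎

### C. Proof of Theorem 1a

Let $\mathcal J$ be the measure on the simplex with density $\prod_a\theta_a^{-1/2}$. Increase the precision to $B'=B+N^{0.9}I$, and write the observation as $\theta_{\rm in}$ plus noise of covariance $B'^{-1}$. Each noise coordinate has variance $o(\eta^2)$. Hence each observed coordinate has conditional differential entropy at most $\log\eta+o(1)$.

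Put $n_s=\operatorname{tr}(\Sigma_sB'_s)/(k-1)$. Fischer's determinant inequality and the arithmetic-geometric mean inequality give
$$\det B'\le\prod_{s\text{ inner}}\frac{n_s^{k-1}}{\prod_a\vartheta(a|s)}.$$
Therefore
$$I(\theta;G|\vartheta,M,Z_0)\le E\sum_{s\text{ inner}}\Big[\log\mathcal J(\text{cube of }\vartheta_s)+\frac{k-1}2\log\frac{n_s}{2\pi e}\Big]+o(S).\tag{13}$$
We bound $H(\vartheta|M)$ by a code that first describes an integer flow.

*The flow.* Average the measures of Lemma 3 over starting states, with weights proportional to $M_s$, and call the result $\mu$. It satisfies (8). It satisfies (9) with right side $\bar h+o(1)$, where $\bar h$ is the corresponding average of $\min\{C,H(X)/T\}$.

The block entropies under $\vartheta$ and $\theta$ differ by $o(T)$, since their rows and their block laws differ by $o(1)$ in total variation. By stationarity, the expected sum of the block entropies under $\theta$ is at most $(m(T+r)+r)h$. Hence
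$$E\bar h\le\min\{h,C\}+O(\alpha)+o(1).\tag{14}$$

Let $V$ be the number of sites, and let $A'=(1-1/r)AV$. Give each site in layer $0$ the total $\lfloor A'\mu(s)\rfloor$. Proceed layer by layer. At a site with total $x$, split it by rounding down the cumulative sums of $x\vartheta_s$. This defines an integer flow $c$.

By (8), each layer adds $O(S/r)$ to the total absolute error carried into the next. So on tile edges
$$\sum_e|c_e-A'\mu(e)|=O(rS).$$
The mass of $c$ is thus at most $AV$. By Gibbs' inequality, (9) bounds both entropies of $\mu$. Rounding changes those of $A'\mu$ by $O(rS\log A)$, by the modulus of continuity of entropy and Jensen's inequality. Hence $c\in\mathcal F_{r,j}(h')$, where $j$ is the number of tiles and $h'$ is the least multiple of $\epsilon$ that is at least $\bar h+\epsilon$.

By (10), $\sum_sn_s=O(n)$, and at inner sites
$$n_s\le(1+O(\alpha))\frac NA(|c_s|+\delta_s),\qquad \delta_s\ge0,\quad\sum_s\delta_s=O(rS).\tag{15}$$

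*The code.* Send $h'$, and whether $c$ is degenerate. Then send $c$ with probability proportional to its weight in the relevant class. In the nondegenerate case this takes at most
$$V\psi_r(h')+\frac{k-1}2V\log A-\sum_s\log w(c_s)\tag{16}$$
nats. In the degenerate case, Lemma 1b replaces $\psi_r(h')$ by $-r^{1/4}/4$.

Next flag each state, giving probability $\tau^{1/8}$ to "not inner," and send $\vartheta_s$. At each site we compare the resulting length, plus the term in (13), with
$$\frac{k-1}2\log\frac N{2\pi eA}+\log w(c_s).\tag{17}$$

*Inner sites.* The vector $c_s$ confines each cumulative sum of $\vartheta_s$ to an interval of length $1/|c_s|$. Integrating the density, this cell has $\mathcal J$-measure at most
$$K_s\,w(c_s)(|c_s|+1)^{-(k-1)/2}.$$
Here $K_s=O(1)$ always, and $K_s=1+O(A^{-1/2})$ if $s$ is not thin.

Code the cube among those centered in the cell, with probability proportional to its $\mathcal J$-measure. Their union exceeds the cell by measure $O(\sqrt\eta)$. Since $|c_s|$ averages at most $A$, this enlargement costs $o(S)$ in all. The measure of the cube cancels against (13). By (15), the remaining excess over (17) is at most
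$$O(\alpha)+\log K_s+\frac{k-1}2\log\Big(1+\frac{\delta_s}{|c_s|+1}\Big).$$

If $c$ is nondegenerate, Jensen's inequality bounds the sum of these excesses by
$$O\big(\alpha+rA^{-1/2}+r^{-1/4}\log r\big)S=o_r(1)S.$$
If $c$ is degenerate the sum is $O(S\log r)$, which is smaller than the gain in (16).

*Other simple sites.* The length is at most $\frac{k-1}2\log N+\frac18\log\tau+O(1)$. Its excess over (17) is at most
$$\big[(k-1)\log(A(|c_s|+1))+\tfrac18\log\tau+O(1)\big]^+.$$
These terms sum to $o(S)$, since $\tau\to0$ and $|c_s|$ has bounded average.

*Remaining states.* States that are not simple cost $O(\log n)$ each, and $o(S)$ in all. At an uncovered inner state, code the cube using $\mathcal J$ on the whole simplex. There are $O(S/r)$ uncovered states and $\sum n_s=O(n)$. Their total excess over $\frac{k-1}2\log(N/2\pi e)$ per state is therefore $O(Sr^{-1}\log r)$.

Adding (16) and (17) cancels the weights and the powers of $A$. Lemma 4, concavity of $\psi_r$, and (14) now give
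$$I(\theta;Y^n)\le\frac d2\log\frac N{2\pi e}+S\big[\psi_r(\min\{h,C\}+3\epsilon)+o_r(1)+o(1)\big],$$
uniformly in the prior. Let $\ell\to\infty$, take the lower limit in $r$, and let $\epsilon\to0$. ∎

## VI. The Lower Bound

Fix $0<h_0<h_1<\min\{h,C_u\}$, a large $r$, and then a sufficiently large $j=k^{r'}$. In this section, implied constants may depend on these choices and on $W$.

### A. The Prior

*Small flows.* Discard the degenerate members of $\mathcal F_{r,j}(h_0)$. Among the rest, keep a class of largest total weight with common totals at layers $0$ and $r$. Draw $c$ from this class with probability proportional to its weight. By Lemma 1 and (6),
$$H(c)+E\sum_v\log w(c_v)\ge V\Big[\psi_r(h_0)+\frac{k-1}2\log A-o_r(1)\Big].\tag{18}$$

Add to every such flow the same multiple of one path from layer $0$ to layer $r$, making the mass exactly $AV$. Choose the path in the butterfly of least inflow, where all totals are at most $Ak^r$. Both entropies and the logarithm of the weight change by at most a constant depending on $r$ times $\log j$. For large $j$ this is an arbitrarily small multiple of $V$, so (18) persists.

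Let $\nu$ and $\nu'$ be the resulting totals at layers $0$ and $r$. They are functions on $\mathcal X^{r'}\times\mathcal X^r$, where the first component indexes the butterfly. Each has mean $A$.

*Gluing.* We join these flows by alternating them with their reversals. Take a butterfly of depth
$$L=2(r+r')+2qr\asymp\ell^{0.1}.$$
Write its coordinates as $(z_0,\dots,z_{2q+1})$, with $z_0,z_{2q+1}\in\mathcal X^{r'}\times\mathcal X^r$ and the other $z_i$ in $\mathcal X^r$. *Stage* $i$ consists of the layers that overwrite $z_i$. With a bar denoting word reversal, define the label
$$\lambda(z)=z_0+z_{2q+1}+(0,\ z_1+\bar z_2+z_3+\dots+\bar z_{2q}).$$

For $1\le i\le2q$, group the components of stage $i$ into sets of $j$ butterflies by varying the first component of $z_0$. In an odd stage, $\lambda$ identifies each group with the graph carrying $c$. In an even stage it identifies the group with the reversal of that graph. Place an independent copy of $c$, or of its reversal, on each group. Odd stages take totals $\nu\circ\lambda$ to $\nu'\circ\lambda$, and even stages take them back.

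In stage $0$, give each path the value $k^{-r-r'}\nu(\lambda(z))$, where $z$ is its endpoint. In the last stage do the same using its starting point. We obtain a flow with total $A$ at every vertex of layers $0$ and $L$.

*Perturbation.* Let $Q\sim\ell\sqrt N$ be a multiple of $k^{r+r'}$. Add $2$ to every edge. Then add $1/Q$ times the lift of a uniform circulation modulo $Q$. The resulting flow $f$ has values between $1$ and a constant, and boundary totals $\bar A=A+2k$.

These additions change $\Phi(c_v)$ by at most a constant depending on $k$ times $\log(2+|c_v|)$. Both entropies of $c$ were constrained. Hence, for large $r$ and $\ell$, the forward entropy of $f$ is at most $h_1\bar ALk^L$.

Apply Lemma 2 with depth $L$, and put an independent copy of $f$ on each tile. In doing so, translate the entry word $u$ and the exit word $v$ by independent uniform elements of $\mathcal X^L$. Give all other edges the value $\bar A/k$. This defines a positive circulation on the de Bruijn graph, still called $f$, of total mass $\bar AS$.

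The tile circulations span $d_0=d(1-O(1/L))$ dimensions. To supply the others, let $Q'=\lfloor Q/\ell^3\rfloor$. Consider the circulations modulo $Q'$ on the whole graph, and choose one representative of each coset of the subgroup generated by tile circulations. Let $U$ be the lift of a uniformly chosen representative. Put
$$g=Qf+U,\qquad p=g\Big/\sum_eg_e .$$

Our prior is the law of the source with stationary edge distribution $p$. All $p_e$ are of order $1/S$. The entropy rate is at most $h_1+o(1)$, so the source is in $\Lambda(h)$.

Given the translations, $g$ determines $U$ through its coset. It then determines the tile circulations by reduction modulo $Q$, and finally all copies of $c$. The first two ingredients have entropy at least
$$(d-d_0)\log Q'+d_0\log Q=d\log Q-o(S).$$

Let $w^*(f_s)=|f_s|^{1/2}\prod_af_{s,a}^{-1/2}$. Replacing $w(c_s)$ by $w^*(f_s)$ loses at most $\frac12\log3$ on edges with $c_e<\sqrt A$, and at most $A^{-1/2}$ on the others. Reversal loses at most the factor (6). The end stages and uncovered states contribute $o(S)$. Since the flows are nondegenerate, (18) gives
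$$H(g)+E\sum_s\log w^*(f_s)\ge d\log Q+\frac d2\log\bar A+S\big[\psi_r(h_0)-o_r(1)-o(1)\big].\tag{19}$$

*Mixing.* Two independent uniform states are the endpoints of a uniform walk of $\ell$ steps. Apply Cauchy–Schwarz along this walk and use $p_e\asymp1/S$. For the transition operator $P$ of any source in the prior, this gives
$$\operatorname{Var}_\pi\phi\le O(\ell^2)\,\langle\phi,(I-P)\phi\rangle_\pi .$$
On centered functions it follows that
$$\|(I-P)^{-1}\|=O(\ell^2),\qquad \|(I+P)/2\|\le1-\Omega(\ell^{-2}).\tag{20}$$

### B. Decoding and Identification

From now on let $T=\lceil\ell^{1.1}\rceil$. A *window* consists of a stationary clean word $X=(X_{1-\ell},\dots,X_T)$ and its outputs $Y=(Y_1,\dots,Y_T)$. Let $\mathsf E$ be its edge at time $\lfloor T/2\rfloor$.

Put $\delta_0=\exp(-\ell^{0.2})$. Call $p$ *good* if it has a decoder $\varphi$ such that, with probability at least $1-\delta_0$, we have $\varphi(y)=\mathsf E$ for every $y$ within Hamming distance $\ell^{0.6}$ of $Y$.

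*Lemma 5:* The source $p$ is good with probability at least $1-\delta_0$.

*Proof:* Window probabilities under $p$ and under the source $\theta$ defined by $f$ have ratio $1+O(T\ell^{-3})$. We therefore work with $\theta$, and average over the prior.

Let $K(u,v)$ be the probability that a tile entered at $u$ is left at $v$. Because of the translations, its law does not depend on $(u,v)$. So
$$E\,K(u,v)=k^{-L},\qquad k^LE[-K(u,v)\log K(u,v)]\le h_1L.\tag{21}$$

A simple word passes through each tile at most once. Its averaged probability is thus at most $e^{O(L)}$ times its uniform probability, the factor accounting for incomplete passages at the ends. Applying this up to the first repetition shows that $X$ is simple except with probability $e^{-\Omega(\ell)}$. Given a simple $X$, the tiles remain independent. Those it does not meet retain their prior law.

Let $\bar W$ be the output law under the uniform input, and put
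$$\iota(a,y)=\log\big((1-\epsilon)W(y|a)/\bar W(y)+\epsilon\big).$$
This function is bounded, and $k^{-1}\sum_ae^{\iota(a,y)}=1$. Choose $\epsilon,\gamma>0$ so that its mean under the uniform input is at least $h_1+4\gamma$.

Let $b=\lceil\ell^{0.7}\rceil$. Call a clean word *$\beta$-typical* with $y$ if it is simple and, on every interval of $b$ steps,
$$\sum_t\big[\log\theta(x_t|s_{t-1})+\iota(x_t,y_t)\big]\ge\beta b .$$

The true word is $3\gamma$-typical with $Y$ except with probability $\exp(-\Omega(\ell^{0.4}))$. To see this, apply Hoeffding's inequality to three sums on each interval.

* Under uniform letters, the terms $\iota$ are independent.
* Under uniform letters, the indicators of uncovered states have mean $O(1/L)$ and dependence range $O(L^3)$.
* Given a simple $X$, the values $-\log K$ of complete passages are independent and are $O(L)$. Their means are at most $h_1L$, by (21).

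The change of measure for the first two sums costs only $e^{O(L)}$.

Now condition on a simple $X$, on $Y$, and on the tiles met by $X$. Say that a candidate word has a *contact* at time $t$ if its state, with $L$ letters deleted from each end, occurs in $X$. A state that is not a contact lies in no tile met by $X$.

Fix a state and a time. Consider the continuations of length $l$ that have no further contact and are part of a $\gamma$-typical word. By (21) and the normalization of $\iota$, their expected number is at most
$$e^{-\gamma l+O(b)}\sum_{x}k^{-l}\exp\sum_t\iota(x_t,Y_t)=e^{-\gamma l+O(b)}.$$

Use this first with $l=\lfloor T/4\rfloor$ and all $S$ initial states. Use it again with $l=\lfloor\ell/4\rfloor$, all times, and all $e^{O(L)}$ contact states. Except with probability $e^{-\Omega(\ell)}$, every $\gamma$-typical word $x$ has a contact by time $T/4$, and then has contacts at gaps of at most $\ell/4$.

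Consecutive contacts overlap in more than $\ell/2$ letters. Since $X$ is simple, they occur in $X$ with the same offset. Hence $x_t=X_{t+D}$ for some $D$ and all $T/4\le t\le3T/4$.

If $D\ne0$, typicality forces $\sum\iota(X_{t+D},Y_t)\ge\gamma b$ on an interval of length $b$. Under uniform letters, the exponential of this sum has mean one. This follows by integrating out the letters from the right if $D>0$, and from the left if $D<0$. A union bound excludes all $D\ne0$, except with probability $e^{-\Omega(b)}$.

Let $\varphi(y)$ be the central edge of any word that is $2\gamma$-typical with $y$, and let it be arbitrary if there is none. Changing $\ell^{0.6}$ outputs changes each sum by $o(b)$. The averaged failure probability is therefore at most $\exp(-\ell^{0.3})$. Markov's inequality completes the proof. ∎

The decoder depends on the unknown source. The next lemma shows that the source can be found first. We write $\mathrm{TV}$ for total variation distance.

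*Lemma 6:* If $W$ is separating, there is a randomized estimator $\hat p(Y^n)$ for which $E\|\hat p-p\|_1$ is negligible.

*Proof:* Let $p,p'$ be good, with decoders $\varphi,\varphi'$. Let $\xi$ be the $\mathrm{TV}$ distance between their output window laws, plus $\exp(-\ell^{0.1}/3)$. We first show that
$$\|p-p'\|_1=O(\xi).\tag{22}$$

Let $\mathcal C_e$ be the set of $y$ such that $\varphi'=e$ throughout the ball of radius $\ell^{0.6}$ about $y$. These sets are more than $\ell^{0.6}$ apart. Under $p$, their union has probability $1-O(\xi)$.

Given $X$, the law of $Y$ is a product measure. For such a measure, two sets at distance $\rho$ have probabilities whose product is at most $e^{-\rho^2/T}$ [13]. Thus two disjoint unions of the sets $\mathcal C_e$ cannot both have conditional probability above $\xi$. It follows that all but the most likely set together have conditional probability at most $3\xi$. So under $p$, the value $\varphi'(Y)$ equals a function of $X$ with probability $1-O(\xi)$.

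Let $Y^*$ be the outputs of the $\ell+1$ letters of the central edge. Under $p$, the law of $(\varphi(Y),\varphi'(Y),Y^*)$ is now within $O(\xi)$ of one in which, given the first two entries $(e,e')$, the third has law $W^{\ell+1}(\cdot|e)$. Under $p'$ the same holds with $W^{\ell+1}(\cdot|e')$. The two laws of the triple are within $\xi$. Therefore
$$E\,\mathrm{TV}\big(W^{\ell+1}(\cdot|\varphi(Y)),\,W^{\ell+1}(\cdot|\varphi'(Y))\big)=O(\xi).$$
Since $W$ is separating, this distance is bounded below whenever the two edges differ. So the decoders agree with probability $1-O(\xi)$, which proves (22).

Take $m=\lfloor n/\ell^5\rfloor$ output windows from $Y^n$, separated by independent $\mathrm{Binomial}(\ell^4,1/2)$ gaps. By (20), the law of each window given $p$ and the earlier ones is negligibly far from its stationary law.

By the chain rule, some window has conditional mutual information with $p$ at most $H(p)/m$. This is negligible, since $H(p)=O(S\log n)$. By Pinsker's inequality, the predictive law of that window is at negligible expected distance from the true window law. Let $\hat p$ be the good source whose window law is closest to the predictive law, and apply (22) and Lemma 5. ∎

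### C. Recovering the Clean Counts

When $N$ is large, even rare decoding errors bias the counts by more than their standard deviation. We now remove this bias.

Let $F_e$ be the frequency of $e$ among the true central edges of the $n'=n-T+1$ sliding windows. Put $\sigma=(nS)^{-1/2}$ and $\delta=\max\{\delta_0,1/N\}^{1/20}$. Then $\delta$ is negligible.

For any function $\phi$ of a window, its empirical mean satisfies
$$\operatorname{Var}\Big(\frac1{n'}\sum_t\phi_t\Big)=O(\ell^2/n)\,E\phi^2.\tag{23}$$
Indeed, lags up to $T$ are bounded by Cauchy–Schwarz. At longer lags the covariance has the form $\langle\phi',P^i\phi''\rangle_\pi$, where $\phi',\phi''$ are centered conditional means of $\phi$. By (20), the partial sums of $P^i$ have norm $O(\ell^2)$ on centered functions.

*Lemma 7:* Let $W$ be separating. There is side information of expected length $o(S)$ that gives $g$ if $p$ is not good. If $p$ is good, then together with $Y^n$ and independent shared randomness it gives:

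* the total $\sum_eg_e$, and a source $p^*$ with $\|p^*-p\|_\infty\le\ell^{-3}/S$;
* a set of *exceptional* edges, forming a negligible expected fraction, outside which $|F_e-p_e|\le\sigma/\delta$;
* numbers $G_e$ with $|G_e-F_e|\le2\delta\sigma$ for all $e$.

For any other channel the same holds with expected length $O(S\log\ell)$.

*Proof:* By Lemma 5, sending $g$ when $p$ is not good costs $o(S)$. Suppose that $p$ is good, and send the total.

Let $\omega$ be shared and uniform on $[0,1]$. The *cell* of $p$ is the set of sources in the prior with the same vector $(\lfloor\ell^3Sp_e+\omega\rfloor)_e$. Sending this vector takes $O(S\log\ell)$ nats. For a separating channel, send only the coordinates where it differs from that of $\hat p$. Their expected number is at most $\ell^3S\,E\|\hat p-p\|_1$, so the cost is $o(S)$.

Let $p^*$ be a fixed good member of the cell, with decoder $\varphi$. Given $(p,\omega)$, this decoder does not depend on the data. Define
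$$b_e(p)=P_p(\varphi=e\ne\mathsf E)-P_p(\mathsf E=e\ne\varphi).$$
Let $\varepsilon_e$ be the sum of the same two probabilities under $p^*$. Then $\sum_e\varepsilon_e\le2\delta^{20}$.

For $p',p''$ in the cell, window probabilities have ratio $1+O(TS\|p'-p''\|_\infty)$. Hence
$$|b_e(p')-b_e(p'')|\le O(TS\varepsilon_e)\,\|p'-p''\|_\infty.\tag{24}$$

Let $\hat F_e$ be the frequency with which $\varphi$ outputs $e$. Call $e$ exceptional if
$$\varepsilon_e>\delta^6/S,\quad\text{or}\quad|F_e-p_e|>\sigma/\delta,\quad\text{or}\quad|\hat F_e-F_e-b_e(p)|>\delta\sigma .$$
By (23) and Chebyshev's inequality, the expected fraction of exceptional edges is $O(\ell^2\delta^2)$. Send them, with their values $g_e$ and $F_e$, at expected cost $o(S)$.

The receiver picks any $p'$ in the cell that agrees with $p$ on exceptional edges and satisfies
$$|\hat F_e-b_e(p')-p'_e|\le2\sigma/\delta$$
on the others. The true $p$ is one such choice. By (24),
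$$\|p-p'\|_\infty\le4\sigma/\delta+O(T\delta^6)\|p-p'\|_\infty,$$
so $\|p-p'\|_\infty\le5\sigma/\delta$.

Put $G_e=F_e$ on exceptional edges, and $G_e=\hat F_e-b_e(p')$ elsewhere. A second use of (24) gives $|G_e-F_e|\le2\delta\sigma$. ∎

### D. Proof of Theorem 1b and 1c

We bound $H(g|Y^n)$ by describing $g$ after the side information of Lemma 7. Write $G_s=\sum_aG_{(s,a)}$, and define $F_s$ in the same way.

First send the totals $|g_s|$ at the $O(S/L)$ states that are uncovered or in layer $0$. The prediction $G_s\sum_eg_e$ has expected error $O(QS\ell\sigma)=O(\ell^2)$, by (23). These totals therefore cost $O(S\log\ell/L)=o(S)$.

Then send the vectors $g_s$ layer by layer. By conservation, each total is known when its vector is sent. States with an exceptional outgoing edge are sent directly, at total expected cost $o(S)$.

At any other state put $\hat\theta_a=G_{(s,a)}/G_s$. Among integer vectors $v$ with sum $|g_s|$, use probabilities proportional to
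$$\exp\Big(-\frac{n\pi^*(s)}2\sum_a\frac{(v_a/|g_s|-\hat\theta_a)^2}{\theta^*(a|s)}\Big),\tag{25}$$
where $\pi^*$ and $\theta^*$ belong to $p^*$.

The standard deviations in (25) are of order $\ell$ lattice units. Its normalizing sum is thus $1+o(1)$ times the Gaussian integral. Since $|g_s|\sim Q|f_s|$ and $\pi^*(s)\sim|f_s|/(\bar AS)$, this sum is
$$(1+o(1))\,Q^{k-1}\Big(\frac{2\pi\bar A}N\Big)^{(k-1)/2}\frac1{w^*(f_s)}.$$

Let $\theta$ and $\pi$ now belong to $p$. At these states $G_s=(1+o(1))\pi(s)$, and
$$\hat\theta_a-\theta(a|s)=\frac{F_{(s,a)}-\theta(a|s)F_s+O(\delta\sigma)}{G_s}.$$
The quantity $F_{(s,a)}-\theta(a|s)F_s$ is an average of martingale differences. Its second moment is exactly $\pi(s)\theta(a|s)(1-\theta(a|s))/n'$. Hence the exponent in (25), at $v=g_s$, contributes at most $(k-1)/2+o(1)$ to the expected length.

For a separating channel, summing over states gives
$$H(g|Y^n)\le d\log Q-\frac d2\log\frac N{2\pi e\bar A}-E\sum_s\log w^*(f_s)+o(S).$$
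Combining this with (19) and (1),
$$R(h,W)\ge H(g)-H(g|Y^n)\ge\frac d2\log\frac N{2\pi e}+S\big[\psi_r(h_0)-o_r(1)-o(1)\big].$$

Let $\ell\to\infty$, then $r\to\infty$, and then let $h_0$ increase to $\min\{h,C_u\}$. Continuity of $\Psi$ gives (4). For a channel that is not separating, the side information costs $O(S\log\ell)$ more. This gives part c). ∎

## VII. Summary and Conclusions

For Markov sources of growing order, a known channel of positive capacity does not change the first order redundancy. If the channel is separating and the uniform input achieves its capacity, it changes the next term exactly as a bound of $C$ on the entropy rate of the clean source would. Mild noise therefore saves a vanishing amount per parameter. Heavy noise acts like shortening the data by a factor of order $C$.

Several questions remain open. The function $\Psi$ is defined by (5), and we have no closed form for it or for $h^*$. When $C_u<\min\{C,h^*\}$, the second order term is only bounded between $\Psi(C_u)$ and $\Psi(C)$. For channels that are not separating, only the first order term is determined. Finally, the upper bound does not provide a code of low complexity.
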